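# Exact robust stability margins of irreducible homogeneous systems via integral $p$-th power constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*— Robust stability is investigated for block-diagonal time-varying uncertainty whose blocks are bounded in several $\mathbf L_p$ norms at once, for instance in both $\mathbf L_1$ and $\mathbf L_\infty$. The plant may be nonlinear or switched. It is assumed to be positively homogeneous, irreducible, Lipschitz with integrable memory, and time-invariant apart from the switching. It is shown that the exact stability margin is $1/\inf_p\mu_p$, where $\mu_p$ is the diagonally scaled $\mathbf L_p$ loop gain and $p$ ranges over $[1,\infty]$. Below this margin the loop is uniformly stable in some $\mathbf L_p$. Above it, one linear perturbation of finite memory satisfies all the bounds and produces exponential growth. Integral linear constraints and peak-gain conditions are thus the endpoints of a complete family of tests, and no finite set of exponents is complete. For positive linear time-invariant plants and switched nonnegative gains, with scalar blocks bounded in $\mathbf L_1$ and $\mathbf L_\infty$, the exact test is a sparse convex program.

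## I. INTRODUCTION

An uncertain component of a positive system is often constrained in two ways. It cannot deliver much more material than it receives, which is a bound in $\mathbf L_1$, and it cannot raise the peak flow by much, which is a bound in $\mathbf L_\infty$. Information of the first kind is expressed by the integral linear constraints (ILCs) of Briat [2]. Khong, Briat and Rantzer [1] derived from ILCs a sufficient condition for the stability of nonlinear positive feedback systems, modelled on the theory of integral quadratic constraints [3]. They closed by asking whether time-varying multipliers would be less conservative, and what $\mathbf L_\infty$ conditions could contribute in place of $\mathbf L_1$ conditions. Behind both questions lies the problem of finding the best conclusion that can be drawn from such gain information.

When a *single* norm is used, this problem is well understood. For linear time-invariant (LTI) plants with structured time-varying uncertainty, the scaled small-gain test is exact in $\ell_\infty$ [4] and in the quadratic setting [5], [6]. Other fixed exponents are studied in [7]. Converse small-gain theorems for nonlinear systems and input-output maps are given in [8], [9], and exact tests for positive LTI systems in [10], [11]. ILCs on general cones are treated in [12]. Robustness problems involving both $\ell_2$ and $\ell_\infty$ are considered in [13].

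With *several* bounds on each block, the classical converse theorems do not apply. The perturbation that exploits a failed $\mathbf L_1$ test may violate the $\mathbf L_\infty$ bound, and conversely. Interpolation gives a sufficient test for each intermediate $p$. It is not evident that these tests exhaust the available information, since Orlicz norms, time-varying multipliers and general Lyapunov functionals could also be tried.

This paper proves that they do, up to the boundary case, for irreducible positively homogeneous plants that are Lipschitz with integrable memory and time-invariant apart from switching. If the infimum over $p$ of the scaled loop gains exceeds one, then a single perturbation obeys all the bounds and destabilises the loop exponentially (Theorem 5.1). The plant need not be linear or positive. To the best of the author's knowledge, the result is new even for positive LTI plants. For scalar uncertainty blocks it has three further consequences.

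1. Separation by $p$-th power versions of the ILCs in [1], or by their $\mathbf L_\infty$ counterpart, is necessary and sufficient for stability with a margin under links that delay, mix and lose signal.
2. For positive LTI plants and switched nonnegative gains, under $\mathbf L_1$ and $\mathbf L_\infty$ bounds, the exponent and the multiplier can be found together by convex programming.
3. For LTI plants of arbitrary sign, the constant-scaling $\mathbf H_\infty$ test gives the exact margin even against *positive* perturbations that are contractive in *every* $\mathbf L_p$. This class is much smaller than the one used in [5], [6].

The proof uses several earlier ideas. Combining widely separated experiments, and building a perturbation that replays them, is the method of [4]–[6]. Recording the mass of a signal at each logarithmic amplitude comes from the theory of catalytic majorisation [14]–[16], where inequalities between all $\ell_p$ norms of two fixed vectors are converted into majorisation. In the present problem there is a different worst-case experiment for each $p$, and one signal has to serve all exponents and all blocks. This is achieved by a variant of Pólya's theorem [17], in the spirit of the positivity theorem for polynomial modules in [18].

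Section II describes the systems considered, and Section III defines the tests. Destabilising perturbations are constructed in Section IV. The main theorem and its consequences are in Section V, followed by examples in Section VI and conclusions in Section VII.

## II. NOTATION AND PRELIMINARIES

### A. Signals and systems

A signal with $m$ components is regarded as a scalar function on $[0,\infty)\times\{1,\dots,m\}$, equipped with the product of Lebesgue and counting measure. This defines $\mathbf L_p$ and $\|\cdot\|_p$ for $1\le p\le\infty$. The measure of a set $E$ is $|E|$, and $E+T$ is its translate in time. The truncation $P_T$ sets a signal to zero from time $T$ on, and $\mathbf L_{pe}$ consists of the signals whose truncations all lie in $\mathbf L_p$. Vector inequalities are entrywise, and $x>0$ means that every entry is positive. The vector of ones is $\mathbf 1$, and $\rho$ denotes the spectral radius. Throughout, $\theta:=1/p$.

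All signal components take values in a set $\mathbb K$, which is either $\mathbb R_+$ (the positive case) or $\mathbb R$. The plant is a family of operators $M_\sigma:\mathbf L_{1e}\to\mathbf L_{1e}$, where the switching signal $\sigma$ ranges over all piecewise constant maps from $[0,\infty)$ to a given set. That set is a singleton if there is no switching. Inputs and outputs are divided into blocks, $u=(u_1,\dots,u_n)$ and $y=(y_1,\dots,y_n)$, of arbitrary finite dimensions. The following are assumed throughout.

**(A1)** *Homogeneity.* $M_\sigma(\lambda u)=\lambda M_\sigma u$ for all $\lambda\ge0$.

**(A2)** *Integrable memory.* There is a finite positive Borel measure $\eta$ on $[0,\infty)$ such that, for all $\sigma,u,v$ and almost all $t$,
$$|(M_\sigma u-M_\sigma v)(t)|_\infty\le\int_{[0,t]}|(u-v)(t-s)|_\infty\,\eta(ds),$$
where $|\cdot|_\infty$ is the maximum norm.

**(A3)** *Time invariance.* If $u=0$ on $[0,t_0)$ and $(\sigma,u)(t_0+t)=(\sigma',u')(t)$ for $0\le t<T$, then $(M_\sigma u)(t_0+t)=(M_{\sigma'}u')(t)$ for almost all such $t$.

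**(A4)** *Irreducibility.* Some bounded input produces a nonzero output. Moreover, for every nonempty proper subset $J$ of the blocks, some $\sigma$ and some bounded input vanishing outside $J$ produce a nonzero output in a block outside $J$.

By (A2), $M_\sigma$ is causal and is Lipschitz on every $\mathbf L_p$, uniformly in $\sigma$. Assumptions (A1)–(A3) hold for:

- LTI systems whose impulse responses are finite measures;
- switched linear systems with bounded coefficients that are uniformly exponentially stable under arbitrary switching;
- Lipschitz homogeneous static maps, such as maxima, minima and rectifiers;
- sums and cascades of these.

For an LTI plant, (A4) means that the plant is nonzero and the graph of its nonzero blocks is strongly connected.

An *experiment* is a triple $(\sigma,u,T)$ with $u=P_Tu$ bounded. Its output is $y=P_TM_\sigma u$, which is also bounded. By (A4), each output block is nonzero in some experiment.

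### B. Uncertainty and feedback interconnections

A *gain profile* is a function $\gamma:[1,\infty]\to(0,\infty]$, not identically infinite, whose logarithm is convex and lower semicontinuous in $\theta$. Fix profiles $\gamma_1,\dots,\gamma_n$. Let $\boldsymbol\Delta$ be the set of causal, possibly nonlinear, operators $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_n)$ such that, whenever $\gamma_i(p)<\infty$, the operator $\Delta_i$ is defined on $\mathbf L_{pe}$ and
$$\|P_T\Delta_if\|_p\le\gamma_i(p)\|P_Tf\|_p\qquad\text{for all } f,\ T.$$

For linear operators, any finite list of $\mathbf L_p$ gain bounds is equivalent to a profile, by the Riesz–Thorin theorem. In particular, an $\mathbf L_1$ bound $a_i$ and an $\mathbf L_\infty$ bound $b_i$ correspond to
$$\gamma_i(p)=a_i^{\theta}b_i^{1-\theta}.\tag{1}$$
A bound in only one norm corresponds to a profile that is finite at one point. A *mixing link* is a scalar, positive, linear, causal operator whose $\mathbf L_1$ and $\mathbf L_\infty$ gains are both at most one.

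The interconnection studied is
$$u=\Delta y+d_1,\qquad y=M_\sigma u+d_2.\tag{2}$$

*Definition 2.1:* The loop is *uniformly $\mathbf L_p$-stable* if there is a constant $C$ such that
$$\|P_Tu\|_p+\|P_Ty\|_p\le C(\|P_Td_1\|_p+\|P_Td_2\|_p)$$
for all $\sigma$, all $\Delta\in\boldsymbol\Delta$, all $T$, and all solutions of (2) in $\mathbf L_{pe}$.

This is an estimate on solutions, and their existence is a separate matter. The converse results will not rely on ill-posedness. Call $\Delta$ *simple* if it is a linear integral operator with a bounded kernel $k(t,s)$ that vanishes unless $L\le t-s\le L'$, for some $0<L<L'<\infty$. For simple $\Delta$, equation (2) can be solved on successive intervals of length $L$. It therefore has a unique solution, which depends causally on the disturbances.

## III. INTEGRAL $p$-TH POWER CONSTRAINTS

*Definition 3.1:* Let $p<\infty$ and let $\Pi$ be a constant row vector. Write $G\in\mathrm{ILC}_p(\Pi)$ if
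$$\int_0^\infty\Pi|v(t)|^p\,dt\ge0\qquad\text{for all }v=(u,Gu),\ u\in\mathbf L_p,$$
where moduli and powers are entrywise. Write $G\in\mathrm{ILC}_p^c(\Pi)$ if, for some $\epsilon>0$,
$$\int_0^\infty\Pi|v(t)|^p\,dt\le-\epsilon\|v\|_p^p\qquad\text{for all }v=(Gu,u),\ u\in\mathbf L_p.$$
For a switched system these conditions are required uniformly in $\sigma$.

For $p=1$ and $\mathbb K=\mathbb R_+$, this is [1, Def. 4.1]. Suppose $\Pi=[\pi_1^T\ \ {-\pi_2^T}]$ with $\pi_1,\pi_2>0$, and put $D_k=\operatorname{diag}(\pi_k)^{1/p}$. For bounded systems, the conditions $G_1\in\mathrm{ILC}_p(\Pi)$ and $G_2\in\mathrm{ILC}^c_p(\Pi)$ then say that, for some $r\in(0,1)$ and all inputs,
$$\|D_2G_1u\|_p\le\|D_1u\|_p,\qquad\|D_1G_2u\|_p\le r\|D_2u\|_p.\tag{3}$$
This form also makes sense for $p=\infty$.

*Definition 3.2:* Let $\Gamma(p)$ multiply block $i$ by $\gamma_i(p)$, and let $D$ range over the operators that multiply each block by a positive scalar. Define
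$$\mu_p:=\inf_D\ \sup_{\sigma,\ 0\ne u\in\mathbf L_p}\frac{\|D\Gamma(p)M_\sigma u\|_p}{\|Du\|_p},\qquad\mu:=\inf_{1\le p\le\infty}\mu_p,$$
with $\mu_p:=\infty$ if some $\gamma_i(p)$ is infinite.

*Lemma 3.3:* Let $p<\infty$, $0<r<\infty$ and $0\ne w\in\mathbb R^n_+$. Suppose that every experiment satisfies
$$\sum_iw_i\gamma_i(p)^p\|y_i\|_p^p\le r^p\sum_iw_i\|u_i\|_p^p,\tag{4}$$
with the convention $0\cdot\infty=0$. Then $\mu_p\le r$.

*Proof:* If $J=\{i:w_i=0\}$ were nonempty, (A4) would give an experiment for which the right side of (4) is zero and the left side is not. Hence $w>0$. Each output block is nonzero in some experiment, so every $\gamma_i(p)$ is finite. By (A2) and density, (4) extends to all $u\in\mathbf L_p$ with $y=M_\sigma u$. Take the scalars in $D$ to be $w_i^{1/p}$. ∎

## IV. CONSTRUCTION OF DESTABILISING PERTURBATIONS

The aim is to find a finite collection of experiments whose outputs can be redistributed, within the gain bounds, into a larger copy of their inputs. A number $\beta>1$ is fixed throughout this section.

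### A. Supply and demand

Call $(a,b)$ *admissible* for block $i$ if $a>0$, $b$ is an integer power of $\beta$, and
$$a^{1/q}b^{1-1/q}\le\beta^{-3}\gamma_i(q)\qquad\text{for all }q\in[1,\infty].\tag{5}$$
Such a pair represents the operation of multiplying the area of a pulse by $a$ and its height by $b$. A lower semicontinuous convex function is the supremum of its affine minorants, and rounding $b$ down to a power of $\beta$ costs at most a factor $\beta$. Hence, for every $p$,
$$\sup_{(a,b)\text{ admissible}}a^{1/p}b^{1-1/p}\ge\beta^{-4}\gamma_i(p).\tag{6}$$

A *trial* consists of an experiment, an integer $\ell$, and an admissible pair $(a_i,b_i)$ for each block. For $j\ge\ell$, its *supply cells* of level $j$ in block $i$ are the two sets
$$\{\beta^j\le\pm y_i<\beta^{j+1}\}.$$
Its *demand cells* of level $j$ are the two sets
$$\{\beta^{j-1}<\pm u_i\le\beta^j\}\quad(j>\ell),\qquad\{0<\pm u_i\le\beta^\ell\}\quad(j=\ell).$$
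Null cells are discarded, which leaves finitely many. Writing $j(\cdot)$ for the level of a cell, define the Laurent polynomials
$$S_i(z)=\sum_{E}a_i\beta^{j(E)}|E|\,z^{j(E)+\log_\beta b_i},\qquad U_i(z)=\sum_F\beta^{j(F)}|F|\,z^{j(F)},$$
where $E$ and $F$ run over the supply and demand cells of block $i$, respectively.

A *schedule* is a finite collection of trials $\xi$ with real weights $c_\xi>0$. Its vector polynomials $S$ and $U$ are the weighted sums of those of its trials. Let $\mathcal C$ be the set of differences $S-U$ over all schedules.

Replacing $(u,\ell)$ by $(\beta^ju,\ell+j)$ in a trial multiplies both polynomials by $\beta^jz^j$, by (A1). Thus $\mathcal C$ is closed under addition, multiplication by positive scalars, and multiplication by $z^{\pm1}$.

*Lemma 4.1:* If $p<\infty$ and $\mu_p>\beta^6$, then some $P\in\mathcal C$ satisfies $P(\beta^{p-1})>0$.

*Proof:* Put $\zeta=\beta^{p-1}$. If the claim fails, the convex cone $\{P(\zeta):P\in\mathcal C\}$ misses the open positive orthant. By separation, there is $0\ne w\ge0$ with $w^TS(\zeta)\le w^TU(\zeta)$ for every trial. The definition of the cells gives
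$$S_i(\zeta)\ge a_ib_i^{p-1}\beta^{-p}\int_{\{|y_i|\ge\beta^\ell\}}|y_i|^p,\qquad U_i(\zeta)\le\beta^p\|u_i\|_p^p+\beta^{\ell p}|\{u_i\ne0\}|.$$
Let $\ell\to-\infty$, and then take the supremum over the admissible pairs, independently in each block. By (6), this yields (4) with $r=\beta^6$. Lemma 3.3 gives $\mu_p\le\beta^6$, a contradiction. ∎

The case $p=\infty$ uses a standard argument of nonlinear Perron–Frobenius theory [19].

*Lemma 4.2:* If $\mu_\infty>\beta^6$, then some $P\in\mathcal C$ has a positive leading coefficient in every component.

*Proof:* For $x\in\mathbb R^n_+$, let $H_i(x)$ be the supremum of $\|y_i\|_\infty$ over all experiments with $\|u_j\|_\infty\le x_j$ for every $j$. Clipping the input and applying (A2) shows that $H$ is finite and Lipschitz on $\mathbb R^n_+$. By (A1) and (A4), $H(x)>0$ whenever $x>0$. The same assumptions show that, for $b>0$ and finite $\lambda$,
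$$0\ne x\ge0\ \text{ and }\ \operatorname{diag}(b)H(x)\le\lambda x\quad\Longrightarrow\quad x>0.\tag{7}$$

Let $b$ be a vector whose entries $b_i$ occur in admissible pairs. Apply Brouwer's theorem to the map $x\mapsto x+\operatorname{diag}(b)H(x)$, normalised to act on the unit simplex. This gives $x$ in the simplex and $\lambda\ge0$ with $\operatorname{diag}(b)H(x)=\lambda x$. By (7), $x>0$.

For some $b$, one has $\lambda>\beta^2$. Otherwise, let $b$ increase entrywise to its supremum, and let $x$ be a limit point of the corresponding eigenvectors. By continuity, $\operatorname{diag}(b)H(x)\le\beta^2x$ for every $b$ in the sequence, so $x>0$ by (7). Then (6) gives $\gamma_i(\infty)H_i(x)\le\beta^6x_i$ for all $i$. Thus each $\gamma_i(\infty)$ is finite, and the scalings $1/x_i$ show that $\mu_\infty\le\beta^6$, a contradiction.

Fix $b$ and $x>0$ with $\lambda>\beta^2$. For each $i$, choose an experiment with $\|u_j\|_\infty\le x_j$ for all $j$ and $b_i\|y_i\|_\infty>\beta^2x_i$. Make these into $n$ trials, using admissible pairs with second entries $b$ and a sufficiently negative $\ell$. For their sum,
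$$\beta^{\deg S_i}>\beta x_i,$$
whereas every demand level $j$ in block $i$ satisfies $\beta^j<\beta x_i$. Hence $S_i-U_i$ has a positive leading coefficient. ∎

### B. Combining the exponents

A vector Laurent polynomial $P=\sum_jP_jz^j$ is said to have *nonnegative tails* if $\sum_{j\ge l}P_j\ge0$ for every $l\in\mathbb Z$.

*Lemma 4.3:* Suppose that for each $\zeta\in[1,\infty)$ some element of $\mathcal C$ is positive at $\zeta$, and that some $P^0\in\mathcal C$ has a positive leading coefficient in every component. Then some $P\in\mathcal C$ has nonnegative tails and satisfies $P(1)>0$.

*Proof:* Multiplying one component of all elements of $\mathcal C$ by a fixed power of $z$ preserves the closure properties, the hypotheses and the conclusion. It may therefore be assumed that all components of $P^0$ have the same degree.

Choose $z_0\ge1$ such that $P^0>0$ on $[z_0,\infty)$. By compactness, there are $P^1,\dots,P^K\in\mathcal C$ such that one of them is positive at each point of $[1,z_0]$. Multiply each $P^k$ by a suitable power of $z$. This arranges that all are polynomials of degree at most some $N\ge1$, and that every component of $P^0$ has degree exactly $N$.

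Add the auxiliary polynomial $P^{K+1}=(1-z)\mathbf 1$, and put
$$\tilde P^k(x)=\sum_{j=0}^NP^k_j\,x^j(1-x)^{N-j}.$$
For $x<1$, this equals $(1-x)^NP^k(x/(1-x))$. At each $x\in[0,1]$, one of the vectors $\tilde P^k(x)$ is positive. Indeed, take $k=K+1$ for $x<1/2$, some $k\le K$ for $1/2\le x<1$, and $k=0$ for $x=1$. Consequently the continuous functions $c_k(x)=\max\{0,\min_i(\tilde P^k(x))_i\}$ satisfy
$$\sum_{k=0}^{K+1}c_k(x)\tilde P^k(x)\ge\delta\mathbf 1\qquad(0\le x\le1)\tag{8}$$
for some $\delta>0$.

For a positive integer $m$, define
$$R_k(z)=\sum_{l=0}^m\binom ml c_k(l/m)z^l,\qquad Q=\sum_{k=0}^{K+1}R_kP^k.$$
For $0\le l\le m+N$, the coefficient $Q_l$ satisfies
$$\frac{Q_l}{\binom{m+N}{l}}=\sum_{k}\sum_{j=0}^NP^k_j\,c_k\Big(\frac{l-j}{m}\Big)\frac{(l)_j\,(m+N-l)_{N-j}}{(m+N)_N},$$
where $(l)_j=l(l-1)\cdots(l-j+1)$. The last fraction vanishes when $l-j\notin[0,m]$. With $x=l/(m+N)$, it differs from $x^j(1-x)^{N-j}$ by $O(1/m)$, uniformly in $l$. Also $(l-j)/m-x=O(1/m)$. By (8) and uniform continuity, $Q_l>0$ for all $0\le l\le m+N$ once $m$ is large.

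The $R_k$ have nonnegative coefficients and $R_0\neq0$, so
$$P:=\sum_{k=0}^KR_kP^k=Q+(z-1)R_{K+1}\mathbf 1$$
belongs to $\mathcal C$. The tail of $(z-1)R_{K+1}$ starting at $l$ is the coefficient of $z^{l-1}$ in $R_{K+1}$, which is nonnegative. Thus $P$ has nonnegative tails, and $P(1)=Q(1)>0$. ∎

### C. Realisation by a causal operator

The next lemma allows the demand at a set $\Lambda$ of levels to be met by the disturbance. The plant is called *odd* if $\mathbb K=\mathbb R$ and $M_\sigma(-u)=-M_\sigma u$.

*Lemma 4.4:* Consider a schedule and a set $\Lambda\subset\mathbb Z$. Let $U^\Lambda$ be obtained from $U$ by deleting the terms $z^j$ with $j\in\Lambda$. Suppose that $S-U^\Lambda$ has nonnegative tails. Then there are $\Theta>0$, a $\Theta$-periodic $\sigma$, a simple $\Delta\in\boldsymbol\Delta$, and bounded signals $u^0,d^0$ supported in $[0,\Theta)$, such that (2) holds with $d_2=0$ and
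$$u=\sum_{k\ge0}\beta^ku^0(\cdot-k\Theta),\qquad d_1=u^0+\sum_{k\ge1}\beta^kd^0(\cdot-k\Theta).\tag{9}$$
Moreover:

(i) $u^0$ consists of disjoint translates of the trial inputs, up to sign, and for some $c>0$ each trial $\xi$ is used between $cc_\xi$ and $\beta cc_\xi$ times;

(ii) $d^0$ is the restriction of $u^0$ to the demand cells with levels in $\Lambda$;

(iii) the kernel of $\Delta$ is nonnegative if $\mathbb K=\mathbb R_+$ or the plant is odd.

*Proof:* **Step 1: the trajectory.** Choose $c$ so large that $\lceil cc_\xi\rceil\le\beta cc_\xi$ for all $\xi$, and list each trial $\lceil cc_\xi\rceil$ times. From now on, $S$ and $U$ refer to this list. Supply has been multiplied coefficientwise by at least $c$, and demand by at most $\beta c$. Hence
$$\beta S-U^\Lambda\ \text{ has nonnegative tails.}\tag{10}$$

Run the listed experiments in succession, following each by a gap of length $L>0$ with zero input. Call the resulting input $u^0$ and the total duration $\Theta$. Concatenate the switching signals in the same way, with any constant value in the gaps, and extend periodically. The number $\|u^0\|_\infty$ does not depend on $L$, so $L$ can be chosen such that
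$$\eta([L,\infty))\|u^0\|_\infty\le(1-\beta^{-1})\beta^{\ell}\tag{11}$$
for the integer $\ell$ of every listed trial.

Define $u$ by (9), and put $y=M_\sigma u$. The interval $[k\Theta,(k+1)\Theta)$ is called round $k$. Consider one experiment in round $k$. If all earlier input were removed, the output during that experiment would be $\beta^k$ times its nominal output, by (A1) and (A3). The earlier input is bounded by $\beta^k\|u^0\|_\infty$ and ends at least $L$ time units before the experiment begins. By (A2), it changes the output by at most $\beta^k$ times the left side of (11).

Fix a block $i$. Denote its supply cells, positioned in round $0$, by $E_r$. Let $h_r=\beta^{j(E_r)}$, and let $(a_r,b_r)$ be the associated admissible pair. The preceding estimate shows that $y_i$ has its nominal sign on $E_r+k\Theta$, and that
$$|y_i|\ge\beta^{k-1}h_r\quad\text{a.e. on }E_r+k\Theta.\tag{12}$$

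**Step 2: allocation.** Denote by $F_s$ the demand cells of block $i$, positioned in round $0$, whose levels are outside $\Lambda$. Put $g_s=\beta^{j(F_s)}$. There are numbers $m_{rs}\ge0$ with
$$\sum_sm_{rs}\le\beta a_rh_r|E_r|,\qquad\sum_rm_{rs}=g_s|F_s|,\qquad m_{rs}=0\ \text{ if }g_s>b_rh_r.\tag{13}$$
To obtain them, serve the demand cells in order of decreasing $g_s$, using any remaining supply with $b_rh_r\ge g_s$. By (10), the total supply meeting that condition is at least the total demand of height $g_s$ or more, so the procedure never runs out.

**Step 3: the operator.** Define
$$\varphi_{rk}(f)=\int_{E_r+k\Theta}f\ \Big/\int_{E_r+k\Theta}y_i.$$
For $k\ge0$, set
$$\Delta_if=u_i\sum_r\frac{m_{rs}}{g_s|F_s|}\varphi_{rk}(f)\quad\text{on }F_s+(k+1)\Theta,\tag{14}$$
and set $\Delta_if=0$ elsewhere. Here $u_i$ and $y_i$ are the fixed signals from Step 1, so $\Delta_i$ is linear. Its kernel is bounded, by (12), and is supported where $L\le t-s\le2\Theta$.

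The weights in (14) sum to one, and $\varphi_{rk}(y_i)=1$. Hence $\Delta_iy_i=u_i$ on the sets in (14), and $u-\Delta y$ is the disturbance in (9).

**Step 4: the gain bounds.** Let $q<\infty$. By (12) and Hölder's inequality,
$$|\varphi_{rk}(f)|^q\le\frac{\beta^{(1-k)q}}{h_r^q|E_r|}\int_{E_r+k\Theta}|f|^q.$$
Since $|u_i|\le\beta^{k+1}g_s$ on $F_s+(k+1)\Theta$, Jensen's inequality, (13) and (5) give
$$\begin{aligned}
\|\Delta_if\|_q^q&\le\beta^{2q}\sum_{k,r,s}\frac{m_{rs}g_s^{q-1}}{h_r^q|E_r|}\int_{E_r+k\Theta}|f|^q\\
&\le\beta^{2q+1}\sum_{k,r}a_rb_r^{q-1}\int_{E_r+k\Theta}|f|^q\\
&\le\gamma_i(q)^q\|f\|_q^q.
\end{aligned}$$
The last step also uses the disjointness of the sets $E_r+k\Theta$. Similarly,
$$\|\Delta_if\|_\infty\le\beta^2\max_rb_r\,\|f\|_\infty\le\gamma_i(\infty)\|f\|_\infty.$$
Causality gives the truncated bounds, so $\Delta\in\boldsymbol\Delta$.

**Step 5: positivity.** If $\mathbb K=\mathbb R_+$, the kernel in (14) is nonnegative. If the plant is odd, add the negative of every listed trial before carrying out the construction. The positive cells of the doubled list have the polynomials of the original list, and so do the negative cells. The allocation can therefore be made separately for each sign. Then $u_i$ and the denominator of $\varphi_{rk}$ have the same sign whenever $m_{rs}>0$, so the kernel is nonnegative. ∎

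## V. ROBUSTNESS ANALYSIS

### A. The exact margin

Part (i) of the following theorem is the usual scaled small-gain argument. Part (iii) is the main result of the paper.

*Theorem 5.1:* Let the plant satisfy (A1)–(A4), and let $\gamma_1,\dots,\gamma_n$ be arbitrary gain profiles.

(i) If $\mu_p<1$ for a given $p\in[1,\infty]$, the loop is uniformly $\mathbf L_p$-stable.

(ii) If $\mu_p>1$ for a given $p\in[1,\infty]$, the loop is not uniformly $\mathbf L_p$-stable, even when $\boldsymbol\Delta$ is restricted to its simple elements.

(iii) If $\mu=\inf_p\mu_p>1$, there are a periodic $\sigma$, a simple $\Delta\in\boldsymbol\Delta$ and a bounded, compactly supported $d_1$ such that the solution of (2) with $d_2=0$ is nonzero and satisfies
$$u(t+\Theta)=\beta u(t)\qquad(t\ge0)$$
for some $\Theta>0$ and $\beta>1$.

In (ii) and (iii), the perturbations can be taken positive if $\mathbb K=\mathbb R_+$ or the plant is odd.

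*Proof:* (i) Choose $D$ for which the supremum in Definition 3.2 is $r<1$. By causality and (2),
$$\begin{aligned}
\|P_TDu\|_p&\le\|P_TD\Gamma(p)y\|_p+\|P_TDd_1\|_p\\
&\le r\|P_TDu\|_p+\|P_TD\Gamma(p)d_2\|_p+\|P_TDd_1\|_p.
\end{aligned}$$
This bounds $u$, and (A2) then bounds $y$.

(iii) Choose $\beta>1$ with $\beta^6<\mu$. As $p$ ranges over $[1,\infty)$, so does $\beta^{p-1}$. Lemmas 4.1 and 4.2 therefore verify the hypotheses of Lemma 4.3. Apply Lemma 4.4 to the resulting schedule with $\Lambda=\emptyset$, so that $d_1=u^0$. Since $P(1)>0$, some trial has a nonzero output, and hence $u^0\ne0$.

(ii) Choose $\beta>1$ with $\beta^6<\mu_p$. It suffices to make $\delta=\|d^0\|_p/\|u^0\|_p$ arbitrarily small in Lemma 4.4. Indeed, (9) gives
$$\|P_{k\Theta}d_1\|_p\le\|u^0\|_p+\delta\|P_{k\Theta}u\|_p,$$
and $\|P_{k\Theta}u\|_p\to\infty$. Any constant in Definition 2.1 must thus satisfy $C\delta\ge1$.

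Take the schedule from Lemma 4.1 if $p<\infty$, and from Lemma 4.2 if $p=\infty$. Write $P=S-U$, and choose $N$ such that all exponents in $S$ and $U$ lie in $[-N,N]$. Given $\zeta\ge1$ and $m\ge2N$, replace each trial $\xi$ by its $\beta^j$-multiples for $0\le j\le m$, with weights $c_\xi(\beta\zeta)^{-j}$. This multiplies $S$ and $U$ by $R(z)=\sum_{j=0}^m(z/\zeta)^j$. The new coefficients are
$$(RP)_l=\zeta^{-l}\sum_{j=l-m}^{l}P_j\zeta^j.\tag{15}$$
Lemma 4.4 applies whenever these are nonnegative for $l\notin\Lambda$, because $RS-(RU)^\Lambda$ then has nonnegative coefficients.

For $p<\infty$, take $\zeta=\beta^{p-1}$ and $\Lambda=\mathbb Z\setminus[N,m-N]$. Outside $\Lambda$, expression (15) equals $\zeta^{-l}P(\zeta)>0$. At most $4N$ levels of $RU$ lie in $\Lambda$, and each satisfies $(RU)_l\zeta^l\le U(\zeta)$. Therefore
$$\|d^0\|_p^p\le4N\beta c\,\mathbf 1^TU(\zeta),\qquad\|u^0\|_p^p\ge c(m+1)\sum_\xi c_\xi\|u^\xi\|_p^p,$$
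where the $u^\xi$ are the inputs of the original schedule. These are not all zero, so $\delta\to0$ as $m\to\infty$.

For $p=\infty$, take $\zeta$ so large that $\sum_{j\ge l}P_j\zeta^j\ge0$ for all $l$. This is possible because the leading coefficients are positive. Then (15) is nonnegative for $l\ge N$, so one may take $\Lambda=\{l:l<N\}$. Now $\|d^0\|_\infty\le\beta^N$ and $\|u^0\|_\infty=\beta^m\max_\xi\|u^\xi\|_\infty$, so again $\delta\to0$. ∎

*Remark 5.2:* Multiplying all profiles by $\tau>0$ multiplies $\mu$ by $\tau$. Thus $1/\mu$ is the exact stability margin. No valid criterion for the class $\boldsymbol\Delta$ can certify a larger one, whether its multipliers are dynamic, time-varying or nonlinear. If only $\mathbf L_1$ bounds are known, the constant linear multiplier is already optimal. If $\mathbf L_\infty$ bounds are also known for linear blocks, the optimal use of both is to interpolate and search over $p$. The theorem does not decide the boundary case $\mu=1$.

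### B. A converse separation theorem

*Corollary 5.3:* Let $\mathbb K=\mathbb R_+$, and let $G_1,G_2$ satisfy (A1)–(A3). Suppose that $M(u',u'')=(G_2u'',G_1u')$ satisfies (A4) when every scalar channel is a block. The following are equivalent.

(i) There is $\tau>1$ with the following property. Whenever each $\Delta_i$ is $\tau$ times a mixing link, every locally bounded solution of (2) with bounded, compactly supported disturbances satisfies $\|P_Tu\|_1=O(T)$ as $T\to\infty$.

(ii) Either $G_1\in\mathrm{ILC}_p(\Pi)$ and $G_2\in\mathrm{ILC}^c_p(\Pi)$ for some $p<\infty$ and some $\Pi=[\pi_1^T\ \ {-\pi_2^T}]$ with $\pi_1,\pi_2>0$, or (3) holds for $p=\infty$ and some positive diagonal $D_1,D_2$.

*Proof:* Compute $\mu$ with $\gamma_i\equiv1$. If $\mu_p<1$, setting $u'$ or $u''$ to zero gives (3). Conversely, replacing $D_2$ by $\sqrt r\,D_2$ in (3) gives $\mu_p\le\sqrt r$. Thus (ii) is equivalent to $\mu<1$.

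If $\mu<1$, choose $p$ and $\tau>1$ with $\tau\mu_p<1$. Theorem 5.1(i) and Hölder's inequality give (i). If $\mu\ge1$, Theorem 5.1(iii) applies to the profiles $\gamma_i\equiv\tau$ for every $\tau>1$, so (i) fails. ∎

### C. Static gain conditions and convex programming

The following form of the Schur test is classical. A proof is included for completeness.

*Lemma 5.4:* Let $C,R\ge0$ be matrices such that the column sums of $C$ and the row sums of $R$ are at most one. If $0\le B_{ij}\le C_{ij}^\theta R_{ij}^{1-\theta}$, then $\|B\|_{p\to p}\le1$. Conversely, if $B\ge0$, $1<p<\infty$ and $\|B\|_{p\to p}<1$, then such $C,R>0$ exist with $B_{ij}<C_{ij}^\theta R_{ij}^{1-\theta}$.

*Proof:* The first claim is immediate for $p=1$ and $p=\infty$. Otherwise, Hölder's inequality gives $|(Bx)_i|^p\le\sum_jC_{ij}|x_j|^p$, and summing over $i$ proves it.

For the converse, choose $B'>B$ entrywise with norm $\lambda\le1$. Let $x\ge0$ attain this norm, and put $y=B'x>0$. Stationarity gives $B'^Ty^{p-1}=\lambda^px^{p-1}$, so $x>0$. Take $C_{ij}=B'_{ij}(y_i/x_j)^{p-1}$ and $R_{ij}=B'_{ij}x_j/y_i$. ∎

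*Corollary 5.5:* Let $M$ be a positive LTI plant whose impulse response is a finite measure. Suppose that the blocks are scalar and that the static gain $\hat M(0)$ is nonzero and irreducible. Then
$$\mu=\inf_p\rho\big(\Gamma(p)\hat M(0)\big),$$
where the infimum is over those $p$ for which all $\gamma_i(p)$ are finite.

*Proof:* Let $B=\Gamma(p)\hat M(0)$, with right and left Perron vectors $x,v>0$. Inputs equal to $x$ on long intervals show that $\mu_p\ge\rho(B)$. By Young's inequality, $\mu_p\le\|DBD^{-1}\|_{p\to p}$ for every $D$. Take $D=\operatorname{diag}(v_i^\theta x_i^{\theta-1})$, as in [20]. Lemma 5.4, with
$$C_{ij}=\frac{v_iB_{ij}}{\rho(B)v_j},\qquad R_{ij}=\frac{B_{ij}x_j}{\rho(B)x_i},$$
bounds this norm by $\rho(B)$. ∎

*Proposition 5.6:* Let $(M_\sigma u)(t)=A^{\sigma(t)}u(t)$, where $A^1,\dots,A^K\ge0$ have a nonzero irreducible sum. Let the blocks be scalar, with profiles (1). Then $\mu<1$ if, and only if, there are $\theta\in(0,1)$, $\delta\in\mathbb R^n$ and positive numbers $C^k_{ij},R^k_{ij}$, indexed by the nonzero entries $A^k_{ij}$, such that
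$$\sum_iC^k_{ij}\le\theta,\qquad\sum_jR^k_{ij}\le1-\theta,$$
$$\log A^k_{ij}+\delta_i-\delta_j+\theta\log a_i+(1-\theta)\log b_i<\theta\log\frac{C^k_{ij}}{\theta}+(1-\theta)\log\frac{R^k_{ij}}{1-\theta}.$$
These constraints are jointly convex in all the unknowns, including $\theta$.

*Proof:* Here $\mu_p=\inf_D\max_k\|D\Gamma(p)A^kD^{-1}\|_{p\to p}$. For fixed $D$, the norms are continuous in $\theta$, so it suffices to consider $0<\theta<1$. Apply Lemma 5.4 with $D=\operatorname{diag}(e^{\delta_i})$, and rescale its matrices $C,R$ by $\theta$ and $1-\theta$. There are finitely many strict inequalities, so they give norms strictly below one. Convexity follows from the concavity of $(\theta,C)\mapsto\theta\log(C/\theta)$. ∎

The size of this program is linear in the number of nonzero entries. With $K=1$ and $A^1=\hat M(0)$, it also covers the plants of Corollary 5.5 with profiles (1).

### D. LTI plants of arbitrary sign

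*Corollary 5.7:* Let $\mathbb K=\mathbb R$, and let $M$ be an LTI plant satisfying (A4) whose impulse response is a finite measure. Let the blocks be scalar, with $\gamma_i\equiv1$. Then
$$\mu=\mu_2=\inf_D\|D\hat MD^{-1}\|_{\mathbf H_\infty}.$$
If this number exceeds one, a diagonal operator of mixing links with finite memory destabilises the loop exponentially.

*Proof:* The plant is odd, so by Theorem 5.1 it suffices to show that $\mu_p\ge r$ for all $p$ whenever $0<r<\mu_2$.

There are finitely many frequencies $\omega_\nu$ and vectors $v^\nu\in\mathbb C^n$ such that, for every $i$,
$$Y_i:=\sum_\nu|(\hat M(j\omega_\nu)v^\nu)_i|^2>r^2X_i,\qquad X_i:=\sum_\nu|v^\nu_i|^2.$$
Otherwise, separation and Plancherel's theorem would give (4) for $p=2$, contrary to Lemma 3.3.

Apply the input $u(t)=\operatorname{Re}\sum_\nu\chi_\nu v^\nu e^{j\omega_\nu t}$, where the real and imaginary parts of the $\chi_\nu$ are independent standard Gaussian variables. Then $u_i(t)$ is centred Gaussian with variance $X_i$, and $y_i(t)$ is centred Gaussian with variance tending to $Y_i$.

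If $p<\infty$ and $\mu_p<r$, then (4) holds on every interval $[0,T)$ for some fixed $w>0$. Take expectations, divide by $T$, and let $T\to\infty$. This gives
$$\sum_iw_iY_i^{p/2}\le r^p\sum_iw_iX_i^{p/2},$$
a contradiction.

Finally, let $B_{ij}$ be the total variation of entry $(i,j)$ of the impulse response. The $\mathbf L_\infty$ gain of $DMD^{-1}$ is the largest row sum of $DBD^{-1}$, so $\mu_\infty\ge\rho(B)$. The upper bound in the proof of Corollary 5.5 gives $\rho(B)\ge\mu_2$. ∎

## VI. EXAMPLES

### A. Two parallel channels

Let $y_1=y_2=G(u_1+u_2)$, where $G$ is a scalar positive LTI system with static gain $k>0$. Given $R>1$, suppose that $\Delta_1$ and $\Delta_2$ are linear, with $(\mathbf L_1,\mathbf L_\infty)$ gain bounds $(R,1)$ and $(1,R)$, respectively.

The first pair of bounds holds for the delay $f(t-\tau(t))$ with $\dot\tau\le1-1/R$. The second holds for the conservative transport $(1-\dot\tau(t))f(t-\tau(t))$ with $1-R\le\dot\tau<1$. Corollary 5.5 gives
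$$\mu_p=k(R^\theta+R^{1-\theta}).$$
The ILC test and the $\mathbf L_\infty$ test both require $k<1/(R+1)$. The exact threshold for the class defined by the bounds is $k=1/(2\sqrt R)$. Necessity refers to that whole class, and is not asserted for the subclass of delays.

### B. The full range of exponents is needed

Let $n\ge2$, $\gamma_i\equiv1$ and $\theta_0\in[0,1]$. Consider the memoryless plant with scalar blocks that switches among the $2n$ nonnegative matrices
$$n^{-\theta_0}\mathbf 1e_j^T,\qquad n^{\theta_0-1}e_j\mathbf 1^T\qquad(1\le j\le n),$$
where the $e_j$ are the coordinate vectors. Their induced $p$-norms are $n^{\theta-\theta_0}$ and $n^{\theta_0-\theta}$.

Scaling cannot reduce the maximum of these norms. To see this, choose $j$ with the smallest scaling in the first family, and $j$ with the largest scaling in the second. Hence
$$\mu_p=n^{|\theta-\theta_0|},\qquad\mu=1.$$
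Every exponent is therefore the unique optimal one for some positive plant. The ILC test can be conservative by a factor $n$, and the better of the $\mathbf L_1$ and $\mathbf L_\infty$ tests by $\sqrt n$. Any fixed finite set of exponents can lose a positive power of $n$.

### C. Weakly coupled loops

Consider the static plant and the bounds
$$M=\begin{bmatrix}1&\epsilon\\\epsilon&1\end{bmatrix},\qquad(a_1,b_1)=(4,\tfrac12),\qquad(a_2,b_2)=(\tfrac12,4),$$
with profiles (1). Since $\gamma_1(p)\gamma_2(p)=2$, one has $\mu\ge\sqrt2$ for every $\epsilon\ge0$.

At $\epsilon=0$, the first loop is uniformly $\mathbf L_\infty$-stable and the second is uniformly $\mathbf L_1$-stable, so the growth in Theorem 5.1(iii) is impossible. Thus (A4) cannot be omitted. For every $\epsilon>0$, however, the theorem provides a positive perturbation that destabilises the pair exponentially. Two loops certified in different norms may therefore tolerate no mutual coupling at all.

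## VII. CONCLUSIONS

For plants satisfying (A1)–(A4), the exact stability margin against block-diagonal uncertainty with prescribed gain profiles is given by optimising one exponent and one constant multiplier. Within this setting, this answers both questions raised at the end of [1]. Time-varying multipliers cannot improve the margin, and $\mathbf L_\infty$ information is used optimally by interpolating it with the $\mathbf L_1$ information. Reducible plants, non-homogeneous plants, and bounds on the memory needed for destabilisation remain to be investigated.

## REFERENCES

[1] S. Z. Khong, C. Briat, and A. Rantzer, "Positive systems analysis via integral linear constraints," arXiv:1508.06316, 2015.

[2] C. Briat, "Robust stability and stabilization of uncertain linear positive systems via integral linear constraints: $L_1$-gain and $L_\infty$-gain characterization," *Int. J. Robust Nonlinear Control*, vol. 23, pp. 1932–1954, 2013.

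[3] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Contr.*, vol. 42, pp. 819–830, 1997.

[4] M. Khammash and J. B. Pearson, "Performance robustness of discrete-time systems with structured uncertainty," *IEEE Trans. Autom. Contr.*, vol. 36, 1991.

[5] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Autom. Contr.*, vol. 39, 1994.

[6] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Systems, Estimation, and Control*, vol. 3, 1993.

[7] P. M. Young and M. A. Dahleh, "Robust $\ell_p$ stability and performance," *Systems and Control Letters*, vol. 26, 1995.

[8] J. S. Shamma and R. Zhao, "Fading-memory feedback systems and robust stability," *Automatica*, vol. 29, 1993.

[9] S. Z. Khong and A. van der Schaft, "The converse of the passivity and small-gain theorems for input-output maps," arXiv:1707.00148, 2017.

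[10] M. Colombino and R. S. Smith, "A convex characterization of robust stability for positive and positively dominated linear systems," arXiv:1508.04983, 2015.

[11] C. Briat, "Stability and performance analysis of linear positive systems with delays using input-output methods," arXiv:1703.00405, 2017.

[12] E. Vladu, A. Megretski, and A. Rantzer, "On integral linear constraints on convex cones," arXiv:2604.01511, 2026.

[13] B. Bamieh, A. Megretski, and M. Dahleh, "On $\ell^\infty$ robust stability and performance with $\ell^2$ and $\ell^\infty$ perturbations," *Systems and Control Letters*, vol. 28, pp. 1–6, 1996.

[14] G. Kuperberg, "The capacity of hybrid quantum memory," *IEEE Trans. Inform. Theory*, vol. 49, pp. 1465–1473, 2003.

[15] G. Aubrun and I. Nechita, "Catalytic majorization and $\ell_p$ norms," *Commun. Math. Phys.*, vol. 278, 2008.

[16] S. Turgut, "Catalytic transformations for bipartite pure states," *J. Phys. A*, vol. 40, 2007.

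[17] G. Pólya, "Über positive Darstellung von Polynomen," *Vierteljschr. Naturforsch. Ges. Zürich*, vol. 73, 1928.

[18] M. Einsiedler, R. Mouat, and S. Tuncel, "When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element?" *Monatsh. Math.*, vol. 140, 2003.

[19] B. Lemmens and R. Nussbaum, *Nonlinear Perron–Frobenius Theory*. Cambridge University Press, 2012.

[20] J. Stoer and C. Witzgall, "Transformations by diagonal matrices in a normed space," *Numer. Math.*, vol. 4, 1962.
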